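\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\DM}{DM}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}

\title{The Complexity of Optimal Content Moderation:\\
A Dimension-Free Approximation Scheme with Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
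\maketitle

\begin{abstract}
A platform that publishes a content filter changes what its users write. Ahmadi, Blum, Xu and Yao (2025) ask for the convex filter that removes the most trend-induced distortion while restricting at most a given fraction of users. They prove NP-hardness for one linear rule and propose a heuristic. We give an approximation scheme for this problem, together with matching lower bounds. Suppose that content lies in a ball of radius $R$ in $\RR^d$, measured in units of the largest manipulation. For every user distribution, we learn a convex filter within $\eps$ of the best filter with $m$ linear rules, using $\tilde O(m^2R^2/\eps^4)$ samples and time $d\cdot\exp(\tilde O(m^2R^2/\eps^2))$. On a finite dataset the scheme meets the free speech budget exactly. Under the Exponential Time Hypothesis, none of the three squares in the running time can be lowered, even if the algorithm may output any convex filter. Competing with all convex filters takes time doubly exponential in $d$. In contrast, if one feature is unused, the penalized objective behind the earlier heuristic can be optimized over all convex filters in polynomial time.
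\end{abstract}

\section{Introduction}

A published moderation policy does more than sort posts. Users who want the attention that a trend brings will rewrite their posts in its direction, and they stop where the policy tells them to. The position of the boundary thus decides both how far the trend bends public expression and how many people cannot post what they would like. Ahmadi, Blum, Xu and Yao \cite{ABXY} turned this tension into an optimization problem. The platform chooses a convex benign region, users best respond, and the platform maximizes the distortion it prevents subject to a budget on restricted users.

They showed that the problem is NP-hard for a single linear rule, bounded its sample complexity, and gave a gradient heuristic. They closed by calling for efficient algorithms and for a study of richer filters. To our knowledge, no algorithm with an approximation guarantee has been given, even for one rule, and no hardness of approximation is known. In this work we ask what it costs to come close to the best moderator, and how that cost grows with the number of rules.

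\subsection{Our Results and Contributions}

Below, $m$ is the number of linear rules in the benchmark, $R$ is the radius of the content in units of the largest manipulation, and $\eps$ is the additive error.

\textbf{An approximation scheme.} We find a convex moderator within $\eps$ of the best $m$-rule moderator. On $n$ users it satisfies the free speech budget exactly, and for fixed $m,R,\eps$ the time is linear in $d$ and polynomial in $n$ (Theorem~\ref{thm:scheme}). For an unknown distribution, with slack $\eps$ in the budget, it uses $\tilde O(m^2R^2/\eps^4)$ samples and time $d\cdot\exp(\tilde O(m^2R^2/\eps^2))$ (Theorem~\ref{thm:learn}). The output consists of $m$ rules and a small tolerance. For $m=1$ it is a linear moderator.

\textbf{Matching hardness.} Assume the randomized Exponential Time Hypothesis (ETH). At a small constant accuracy, the time needed to learn a moderator is then $\exp((mR)^{2\pm o(1)})$, up to polynomial factors in $d$ (Theorem~\ref{thm:hard}). For one rule it is $\exp((R/\eps)^{2\pm o(1)})$, and multiplicative approximation is NP-hard (Theorem~\ref{thm:eps}). These bounds apply to algorithms that may output any convex region. Against the class of all convex moderators, the time is $2^{2^{\Theta(d)}}$.

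\textbf{A tractable objective.} Ahmadi et al.\ use a penalized objective in their experiments. Over all convex moderators, given one unused feature, that objective has an exact semidefinite formulation (Theorem~\ref{thm:sdp}).

\textbf{Conceptual contribution.} In ordinary margin theory, $m$ rules have about $m$ times the capacity of one. A strategic user responds to her distance from the whole benign region, and this distance carries far more information: about $m^2$ times as much as for one rule (Proposition~\ref{prop:capacity}). We prove this by building moderators from error-correcting codes.

\subsection{Related Work}

\textbf{Strategic ML.} Strategic classification was formulated by Hardt et al.\ \cite{HMPW}. Sundaram et al.\ \cite{SVXY} study the statistical and computational complexity of linear classifiers. Trachtenberg and Rosenfeld \cite{TR} and Filmus et al.\ \cite{FMNRS} study the learnability of nonlinear ones. These papers concern accuracy. The model and the welfare objective used here are those of \cite{ABXY}, whose pseudo-dimension bound for $m$ rules is $\tilde O(d^{m+1}3^{2^m})$. Our sample bound is polynomial in $m$ and free of $d$, but unlike theirs it depends on $R$.

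\textbf{Learning with a margin.} Ben-David and Simon \cite{BS} agnostically learn a halfspace with margin $\gamma$ by enumerating small subsets of the data. Diakonikolas, Kane and Manurangsi \cite{DKM} show under ETH that proper learners need time $\exp(\gamma^{-2+o(1)})$. Our results for one rule are close to these in spirit. Gottlieb et al.\ \cite{GKKN}, Chubanov \cite{Chu}, and Patel and Vempala \cite{PV} learn polyhedra with a margin at each facet. Gottlieb et al.\ also relate this margin to Euclidean distance for polyhedra with a thick interior. We assume neither a margin nor a thick interior. Approximating each rule separately is then not enough, because a small change to nearly opposite rules can move a best response a long way.

\textbf{Borrowed ideas.} Shifting a solution to the safe side of a discontinuity is used for pricing by Liu, Paes Leme and Schneider \cite{LPS}. Encoding independent sets by midpoints appears in the study of maximum-weight convex polytopes \cite{ALP}. Our moderators use the local polytope of linear programming decoding \cite{FWK}. Our generalization argument is sample compression \cite{LW}. Our semidefinite program uses interpolation conditions and Gram matrices as in \cite{THG}.

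\section{Problem Setting}

We write $B$ for the closed Euclidean unit ball and $P_K$ for projection onto a closed convex set $K$. The notation $\tilde O$ hides powers of $\log(2mR/\eps)$. Upper bounds on time count arithmetic operations, square roots and Gaussian draws.

\noindent\textbf{User representation:} A user has an original post $x\in\RR^d$ and a manipulation cost $c>0$. Given the trend $e$, her \emph{displacement} is $v=e/(2c)$. Her \emph{target} $z=x+v$ is what she would publish without moderation. We choose the unit of length so that $\|v\|\le1$ for all users, and assume $\|x\|,\|z\|\le R$, where $R\ge1$. The \emph{data points} of $n$ users are their $2n$ original posts and targets. Our algorithms allow arbitrary displacements of norm at most one, so users may follow different trends. Our lower bounds for moderation use a single trend.

\noindent\textbf{Content moderator:} We identify a moderator with its benign region, a closed convex set $K\subseteq\RR^d$. Let $\cK$ be the class of all moderators, and $\cP_m$ the class of intersections of at most $m$ closed halfspaces, or \emph{rules}. The moderator $P+tB$, with $P\in\cP_m$, has $m$ rules and \emph{tolerance} $t$. It accepts any post within distance $t$ of one that obeys all the rules.

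\noindent\textbf{User's strategic response:} Following \cite[Proposition 1]{ABXY}, a user with $x\in K$ publishes $P_K(z)$. We call $r=z-P_K(z)$ her \emph{residual}.

\section{The Trade-off, and a Short List of Moderators That Attains It}\label{sec:list}

Without moderation a user's distortion is $\|v\|^2$. The platform is credited with the reduction in distortion for users whose original post it accepts.

\begin{definition}[\cite{ABXY}]
The \emph{gain} of $K$ on a user is
\[
h_K=\II[x\in K]\cdot\big(\|v\|^2-\|P_K(z)-x\|^2\big).
\]
For a distribution of users, the \emph{distortion mitigation} of $K$ is $\DM(K)=\EE[h_K]$, and its \emph{violation rate} is $\viol(K)=\Pr[z\notin K]$. For a class $\cF$ and a free speech budget $\theta\in[0,1]$, let
\begin{equation}\label{eq:opt}
\OPT(\cF,\theta)=\sup\{\DM(K):K\in\cF,\ \viol(K)\le\theta\}.
\end{equation}
A finite dataset is treated as the uniform distribution on its users.
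\end{definition}

If $x\in K$, then $P_K(z)-x=v-r$, and optimality of the projection gives $\ip{r}{v-r}\ge0$. Hence
\begin{equation}\label{eq:gain}
h_K=2\ip rv-\|r\|^2
\qquad\text{and}\qquad
\|r\|^2\le h_K\le\|v\|^2 .
\end{equation}
The gain can jump to zero when $x$ leaves $K$, and a violation appears when $z$ leaves $K$. Both discontinuities favor the larger region. This suggests a one-sided notion of approximation.

\begin{definition}
A moderator $K'$ \emph{$\eps$-dominates} $K$ on a dataset if $K'$ contains every data point that $K$ contains, and $h_{K'}\ge h_K-\eps$ for every user.
\end{definition}

\begin{theorem}\label{thm:list}
Let $\eps\in(0,1]$ and
\[
\Lambda=\frac{mR^2}{\eps^2}\,(m+\log n)\log\frac{2mR}{\eps}.
\]
Given $n$ users, a randomized algorithm running in time $d\cdot e^{O(\Lambda)}$ lists $e^{O(\Lambda)}$ moderators, each with at most $m$ rules and tolerance at most $\eps$, and evaluates each of them on every user. For every fixed $K\in\cP_m$, with probability at least $0.99$ some listed moderator $\eps$-dominates $K$.
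\end{theorem}

A moderator with $m$ rules is determined by a subspace of dimension at most $m$ containing its normals, and by a polyhedron inside that subspace. We approximate the two separately. The action of the subspace on the data is captured by $O(mR^2/\eps^2)$ data points. The polyhedron may be extremely thin, so we round it only after putting it in John's position. The tolerance then absorbs both errors. The proof is in Appendix~\ref{app:list}.

\section{Learnability of Moderators with Many Rules}\label{sec:learn}

Each listed moderator depends on only a few users. This lets us pass from a sample to the population at no cost in the dimension. In the lower bounds below, $\eps_0>0$ and $R_0$ are absolute constants.

\begin{theorem}\label{thm:learn}
There is a learner that, for every user distribution, uses $\tilde O(m^2R^2/\eps^4)$ samples and time $d\cdot\exp(\tilde O(m^2R^2/\eps^2))$, and with probability at least $0.98$ outputs a moderator $K$ with
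\[
\DM(K)\ge\OPT(\cP_m,\theta)-\eps,\qquad \viol(K)\le\theta+\eps .
\]
The moderator has at most $m$ rules and tolerance at most $\eps$.

Conversely, let $\kappa>0$, $R\ge R_0$ and $\eps\le\eps_0$. A learner that meets these two inequalities with probability $2/3$ in every dimension needs $\Omega_\kappa(m^{2-\kappa}R^2)$ samples, even if it may output any convex moderator.
\end{theorem}

The square of $m$ has a geometric source that does not depend on the moderation objective.

\begin{proposition}\label{prop:capacity}
Let $V(m,R)$ be the largest number of points in $RB$, in any dimension, such that every subset is contained in some $K\in\cP_m$ that has distance at least $1$ from the remaining points. For $R\ge R_0$ and every $\kappa>0$,
\[
\Omega_\kappa(m^{2-\kappa}R^2)\le V(m,R)\le\tilde O(m^2R^2).
\]
\end{proposition}

If each excluded point must instead violate some single rule by a unit margin, the corresponding quantity is $\tilde O(mR^2)$ \cite{GKKN}. Distance from $K$ is the relevant notion whenever agents pay a Euclidean cost to enter $K$. The gap between the two therefore also arises in strategic classification with a conjunction of linear tests. Both statements are proved in Appendix~\ref{app:learn}.

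\section{Computational Complexity of Optimal Moderators}\label{sec:comp}

We now turn to Problem~\eqref{eq:opt} on a dataset of $n$ users. The proofs for this section are in Appendix~\ref{app:comp}.

\subsection{An approximation scheme with an exact budget}

\begin{theorem}\label{thm:scheme}
Given $n$ users, one can find a moderator $K$ with $\viol(K)\le\theta$ and $\DM(K)\ge\OPT(\cF,\theta)-\eps$ as follows.
\begin{enumerate}
\item For $\cF=\cP_m$, in time $d\cdot e^{O(\Lambda)}$, with $\Lambda$ as in Theorem~\ref{thm:list}. The budget always holds, and the bound on $\DM$ holds with probability at least $0.99$. The output has at most $m$ rules and tolerance at most $\eps$.
\item For $\cF=\cK$, in time $n\cdot\exp((2R/\eps)^{O(d)})$.
\end{enumerate}
\end{theorem}

Domination holds user by user. The same algorithm therefore handles any collection of budgets, such as one for each demographic group, and meets all of them exactly.

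\subsection{Computational hardness of approximate solutions}

We say that an algorithm \emph{outputs a moderator in time $T$} if it runs in time $T$ and returns a membership test, also running in time $T$, for a closed convex set. No other restriction is placed on the set. Algorithms may be randomized and need only succeed with probability $2/3$. ETH denotes the hypothesis that 3SAT on $N$ variables requires randomized time $2^{\Omega(N)}$.

\begin{theorem}\label{thm:hard}
Assume ETH. The following hold even when all users have the same cost and $\theta=1$.
\begin{enumerate}
\item For every $\kappa>0$, no algorithm outputs a moderator with $\DM\ge\OPT(\cP_m,\theta)-\eps_0$ in time $\exp((mR)^{2-\kappa})\,\mathrm{poly}(n,d)$. For every rational $\mu\in[0,1]$, this remains true on instances with $m=\lceil s^\mu\rceil$ and $R=R_0\lceil s^{1-\mu}\rceil$, $s\in\mathbb N$.
\item For some $c_0>0$, no algorithm outputs a moderator with $\DM\ge\OPT(\cK,\theta)-\eps_0$ in time $\exp(2^{c_0d})\,\mathrm{poly}(n)$, even for $R=R_0$.
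\end{enumerate}
\end{theorem}

The reduction places users at the vertices of a graph and below the midpoints of its edges. Convexity alone forces a good moderator to reveal a large independent set. The hard direction is to show that $m$ rules can express every independent set of a graph with nearly $m^2R^2$ vertices. We store the set in codewords and let the rules perform local parity checks. To alter one stored bit, a user must then alter much of a codeword.

The dependence on $\eps$ is optimal as well, and the error has to be additive.

\begin{theorem}\label{thm:eps}
There is $\eta_0>0$ such that the following hold for algorithms that may output any moderator with $\viol\le\theta+\eta_0$.
\begin{enumerate}
\item Under ETH, for every $\kappa>0$, none achieves $\DM\ge\OPT(\cP_1,\theta)-\eps$ in time $\exp((R/\eps)^{2-\kappa})\,\mathrm{poly}(n,d)$. For every rational $\mu\in[0,1]$, this remains true with $R=\Theta(s^\mu)$, $1/\eps=\Theta(s^{1-\mu})$ and $\eps\le\eta_0$.
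\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none achieves $\DM\ge2^{-\eta_0n}\OPT(\cP_1,\theta)$ in polynomial time.
\end{enumerate}
\end{theorem}

A learner can be run on samples drawn from a finite dataset. Both theorems therefore apply to the setting of Theorem~\ref{thm:learn}, and show that each of the three squares in its running time is necessary.

\subsection{A polynomial-time algorithm for the penalized objective}

In their heuristic, Ahmadi et al.\ \cite{ABXY} replace the budget by a quadratic penalty of strength $\lambda\ge0$. For a linear rule with a unit normal, their per-user loss before smoothing is $(1+\lambda)\|r\|^2-2\ip rv$. This expression is defined for every nonempty convex moderator, so we set
\[
L_\lambda(K)=\sum_{i=1}^n\big((1+\lambda)\|r_i\|^2-2\ip{r_i}{v_i}\big).
\]
A dataset has an \emph{unused feature} if some coordinate vanishes on all its data points. Users may still move along this coordinate when they respond. After a rotation, every dataset with $d>2n$ has an unused feature.

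\begin{theorem}\label{thm:sdp}
Suppose that the dataset has an unused feature.
\begin{enumerate}
\item One can minimize $L_\lambda$ over all convex moderators, to additive error $\eps$, in time $\mathrm{poly}(n,d,\log(2R(1+\lambda)/\eps))$.
\item One can find $K$ with $\viol(K)\le\theta$ and $\DM(K)\ge\OPT(\cK,\theta)-\eps$ in time $4^n\,\mathrm{poly}(n,d,\log(2R/\eps))$.
\end{enumerate}
\end{theorem}

The second part shows where the difficulty of Problem~\eqref{eq:opt} lies. Once the platform has decided which data points to accept, the best shape for the boundary can be found in polynomial time. The loss $L_\lambda$ involves no such discrete choice, and for the same reason minimizing it does not enforce the budget.

\section{Conclusion}

We gave an approximation scheme for the trade-off between distortion and free speech whose running time is linear in the dimension. Under ETH its exponent is essentially optimal in each of $m$, $R$ and $1/\eps$. Three questions remain. First, our lower bounds cover the products $mR$ and $R/\eps$, but not all three parameters at once. Second, our output for $m\ge2$ uses a tolerance, and we do not know whether an intersection of exactly $m$ halfspaces can be found as quickly. Third, our lower bounds rely on convexity, so nonconvex benign regions might be cheaper to optimize.

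\newpage
\appendix

\section{Proof of Theorem \ref{thm:list}}\label{app:list}

Let $\delta=\eps/44$. A \emph{frame} is a $k\times d$ matrix with orthonormal rows. We first show that it suffices to approximate a frame and a convex set in $\RR^k$. We then construct a list for each.

\subsection{Tolerance absorbs small errors}

\begin{lemma}\label{lem:tol}
Let $U,U'$ be frames and let $Q,Q'\subseteq\RR^k$ be nonempty, closed and convex. Suppose that $\|Up-U'p\|\le3\delta$ for every data point $p$, and that $\|P_Q(a)-P_{Q'}(a)\|\le\delta$ for all $a\in RB$. Put
\[
K=\{y:Uy\in Q\},\qquad K'=\{y:U'y\in Q'\}+4\delta B .
\]
Then $K'$ $\eps$-dominates $K$, and $|\dist(p,K)-\dist(p,K')|\le8\delta$ for every data point $p$.
\end{lemma}

\begin{proof}
Since $U'$ is a frame, $K'=\{y:U'y\in Q'+4\delta B\}$. If a data point $p$ lies in $K$, then $Up=P_Q(Up)$ is within $\delta$ of $Q'$. So $U'p$ is within $4\delta$ of $Q'$, and $p\in K'$.

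For any data point $p$, let
\[
r=Up-P_Q(Up),\qquad r'=U'p-P_{Q'+4\delta B}(U'p).
\]
Then $p-P_K(p)=U^\top r$ and $p-P_{K'}(p)=U'^\top r'$. We pass from $r$ to $r'$ in three steps. Replacing $Q$ by $Q'$ changes the vector by at most $\delta$. Replacing $Up$ by $U'p$ changes it by at most $3\delta$, because $I-P_{Q'}$ is $1$-Lipschitz. Adding the tolerance shortens it by at most $4\delta$. Thus $\|r-r'\|\le8\delta$, which proves the claim about distances.

Now consider a user. If $x\notin K$, then $h_K=0\le h_{K'}$. Otherwise $x\in K\cap K'$, and we take $p=z$. By \eqref{eq:gain}, $\|r\|,\|r'\|\le1$ and
\[
h_K=2\ip r{Uv}-\|r\|^2,\qquad h_{K'}=2\ip{r'}{U'v}-\|r'\|^2 .
\]
As $v=z-x$, we have $\|Uv-U'v\|\le6\delta$. Hence $|h_K-h_{K'}|\le16\delta+12\delta+16\delta=\eps$.
\end{proof}

\subsection{A list of polyhedra}

Call two sets \emph{$\eta$-close} if every point of either set that lies in $4RB$ is within distance $\eta$ of the other set. In this appendix $\eta=\delta^2/(5R)$.

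\begin{lemma}\label{lem:stable}
If $Q,Q'$ are closed, convex and $\eta$-close, and $Q$ meets $RB$, then $\|P_Q(a)-P_{Q'}(a)\|\le\delta$ for all $a\in RB$.
\end{lemma}

\begin{proof}
Let $p=P_Q(a)$ and $p'=P_{Q'}(a)$. Then $\|a-p\|\le2R$ and $\|p\|\le3R$, so $p$ is within $\eta$ of $Q'$. It follows that $\|a-p'\|\le3R$ and $\|p'\|\le4R$, so $p'$ is within $\eta$ of $Q$. Optimality of the two projections gives
\[
\ip{a-p}{p'-p}\le2R\eta,\qquad \ip{a-p'}{p-p'}\le3R\eta .
\]
Their sum is $\|p-p'\|^2\le5R\eta=\delta^2$.
\end{proof}

\begin{lemma}\label{lem:shapes}
For $k\le m$, one can enumerate $(2mR/\delta)^{O(m^2)}$ nonempty polyhedra in $\RR^k$, each with at most $m$ rules, so that every polyhedron $Q$ with at most $m$ rules that meets $RB$ is $\eta$-close to one of them.
\end{lemma}

\begin{proof}
Relax each inequality of $Q$ slightly. By compactness, we can do so while keeping all new points in $5RB$ within $\eta/2$ of $Q$. It therefore suffices to find an $(\eta/2)$-close polyhedron when $Q$ has an interior point in $RB$.

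By John's theorem \cite{John}, there is a map $\phi(y)=o+Ty$, with $T$ symmetric and positive definite, such that
\[
\phi(B)\subseteq Q\cap5RB\subseteq\phi(kB).
\]
In particular $\|o\|,\|T\|\le5R$. The polyhedron $Q_0=\phi^{-1}(Q)$ contains $B$. So $Q_0=\{y:\ip{a_j}y\le1\text{ for }j\le m\}$ with $\|a_j\|\le1$.

Let $\rho=\eta/(46Rk^2)$. Round the entries of $a_j$, $o$ and $T+\frac\rho2I$ to multiples of $\rho/(4k)$, obtaining $a_j'$, $o'$ and $T'$. These are within $\rho$ of $a_j$, $o$ and $T$, and $T'$ is invertible. Define $\phi'$ and $Q_0'$ from the rounded values, and let $Q'=\phi'(Q_0')$. This polyhedron has at most $m$ rules and is described by $O(m^2)$ grid values of size $O(R)$. We list all polyhedra of this form.

Suppose that $\|y\|\le2k$, and put $\hat y=y/(1+2k\rho)$. If $y$ lies in one of $Q_0,Q_0'$, then $\hat y$ lies in the other. Moreover,
\begin{equation}\label{eq:round}
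\|\phi(y)-\phi'(\hat y)\|,\ \|\phi'(y)-\phi(\hat y)\|\ \le\ \rho+2k\rho+5R\cdot4k^2\rho\ \le\ \eta/2 .
\end{equation}
Every point of $Q\cap4RB$ has the form $\phi(y)$ with $y\in Q_0\cap kB$, so it is within $\eta/2$ of $Q'$.

For the other direction, let $Y=\{y\in Q_0':\|\phi'(y)\|\le4R\}$. This set is convex. Applying \eqref{eq:round} to a point of $Q\cap RB$ shows that $Y$ meets $kB$. It has no point $y$ of norm $2k$: for such a point, $\phi(\hat y)\in Q\cap5RB$ by \eqref{eq:round}, although $\|\hat y\|>k$. Hence $Y\subseteq2kB$. Now \eqref{eq:round} shows that every point of $Q'\cap4RB$ is within $\eta/2$ of $Q$.
\end{proof}

\subsection{A list of frames}

We use the following consequence of \cite[Lemma 2.2]{DG}. Let $W$ be a frame for a uniformly random $k$-dimensional subspace of $\RR^{d'}$, and let $p$ be a fixed unit vector. Then
\begin{equation}\label{eq:dg}
\Pr[\|Wp\|^2\ge a]\le e^{-ad'/4}\qquad\text{for }a\ge6k/d'.
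\end{equation}

\begin{lemma}\label{lem:frames}
Let $k\le\min\{m,d\}$ and $s=\lceil kR^2/\delta^2\rceil$. In time $d\cdot e^{O(\Lambda)}$ one can list $e^{O(\Lambda)}$ frames so that, for every fixed frame $U$, with probability at least $0.99$ some listed $U'$ has $\|Up-U'p\|\le3\delta$ for all data points $p$. Each listed frame is a function of a common random seed, at most $s$ data points, and an index from a fixed set of size $e^{O(\Lambda)}$.
\end{lemma}

\begin{proof}
Let $D=(R/\delta)^2(6k+4\ln(200n))$. If $d\le s+D$, we list a $(\delta/R)$-net of all frames, obtained by orthonormalizing the points of a fine grid. The usual volume bound gives size $(2mR/\delta)^{O(kd)}=e^{O(\Lambda)}$.

Suppose that $d>s+D$. The seed consists of $k$ independent Gaussian vectors. For every subspace $S$ spanned by at most $s$ data points, project the seed onto $S^\perp$ and orthonormalize it to get a frame $W$. Take a $(\delta/R)$-net, in operator norm, of the matrices of norm at most one whose $k$ rows lie in $S$. Shrinking slightly and rounding to a grid gives such a net of size $(2mR/\delta)^{O(ks)}$. For every $A$ in the net, factor $I-AA^\top=FF^\top$ and list
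\[
U'=A+FW .
\]
Since $AW^\top=0$, we have $U'U'^\top=AA^\top+FF^\top=I$, so $U'$ is a frame. Also $\|F\|\le1$. The size of the list is at most $(2n+1)^s(2mR/\delta)^{O(ks)}=e^{O(\Lambda)}$.

Now fix $U$. Start with $S=\{0\}$, and while some data point has $\|U(p-P_Sp)\|>\delta$, add it to the span $S$. The unit vector $q$ along $p-P_Sp$ satisfies $\|Uq\|>\delta/R$. These unit vectors are orthonormal, so $\sum\|Uq\|^2\le\|U\|_F^2=k$. The process therefore stops after at most $s$ steps.

The final $S$ does not depend on the seed, and $\dim S^\perp\ge D$. By \eqref{eq:dg} and a union bound, with probability at least $0.99$ we have $\|Wp\|\le\delta$ for all $2n$ data points. Choose $A$ in the net within $\delta/R$ of $UP_S$. Then
\[
\|U'p-Up\|\le\|(A-UP_S)p\|+\|U(p-P_Sp)\|+\|FWp\|\le3\delta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Let $k=\min\{m,d\}$. List $\RR^d$ and all sets $\{y:U'y\in Q'\}+4\delta B$, with $Q'$ from Lemma~\ref{lem:shapes} and $U'$ from Lemma~\ref{lem:frames}. To project onto $Q'$, try all $2^m$ sets of tight rules. The size and time bounds follow, since $\Lambda=\Omega(m+\log n)$.

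Let $K\in\cP_m$. If $K$ contains no data point, then $\RR^d$ dominates it. Otherwise choose a frame $U$ whose row space contains the normals of $K$. Then $K=\{y:Uy\in Q\}$ for a polyhedron $Q$ that has at most $m$ rules and meets $RB$. Lemmas~\ref{lem:stable}--\ref{lem:frames} supply the hypotheses of Lemma~\ref{lem:tol}.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:learn}}\label{app:learn}

We write $\one_i$ for a standard basis vector. The lower bounds in Theorem~\ref{thm:learn}, Proposition~\ref{prop:capacity} and Theorem~\ref{thm:hard}(1) share one construction, which we give first.

\subsection{Storing many bits in few rules}

For $i\in[k]$ and $l\in[L]$, let $p_{il}=(1,\one_i,\one_l)\in\RR\times\RR^k\times\RR^L$. We write a general point of this space as $(\tau,u,g)$.

\begin{definition}
There is a \emph{$k\times L$ table with $m'$ rules and slope $\lambda$} if, for every $\sigma\in\{0,1\}^{k\times L}$, there are a polyhedral cone $D$ containing all $p_{il}$ and a nonnegative maximum $f$ of linear functions such that:
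\begin{enumerate}
\item the inequalities of $D$ and the linear pieces of $f$ number at most $m'$ in total;
\item $f(p_{il})=2\sigma_{il}$ for all $i,l$;
\item for all $i,l$, some linear function $\ell$ with $\|\nabla\ell\|\le\lambda$ satisfies $\ell\le f$ on $D$ and $\ell(p_{il})=f(p_{il})$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:table}
\begin{enumerate}
\item For every $k$, there is a $k\times k$ table with $2k+1$ rules and slope $4$.
\item Let $q$ be a sufficiently large multiple of $4$. There is a constant $C_q\ge1$ such that, for all $\nu,L\ge1$, there is a $(q/4)^\nu\times L$ table with $C_q\nu q^\nu$ rules and slope $4\cdot10^\nu\sqrt{1+L/q^\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $\sigma_{il}=0$ we can take $\ell=0$. So the third condition needs checking only when $\sigma_{il}=1$.

\textbf{Part 1.} Let $D=\{g\ge0\}$ and
\[
f=2\max\Big\{0,\ \max_i\Big(u_i-\tau+\sum_l\sigma_{il}g_l\Big)\Big\}.
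\]
At $p_{il}$ the $i$th inner term equals $\sigma_{il}$, and the others are at most zero. If $\sigma_{il}=1$, take $\ell=2(u_i-\tau+g_l)$.

\textbf{Part 2: the code.} Take a random $(q/4)\times q$ matrix over $\mathbb F_2$. By Hoeffding's inequality, the probability that some nonzero message has an encoding of weight below $q/10$ is at most $2^{q/4}e^{-0.32q}$. The probability of a zero or repeated column is at most $q^22^{-q/4}$. For large $q$ we can fix a matrix with neither defect. Let $C_0$ be the code it generates.

Let $C=C_0^{\otimes\nu}$. This code has length $M=q^\nu$ and dimension $k=(q/4)^\nu$. Its coordinates are indexed by $[q]^\nu$, and the restriction of a codeword to any axis-parallel line lies in $C_0$. The columns of its generator matrix are tensor products of the original columns, so they are again nonzero and distinct. The coordinates of a uniformly random codeword are therefore unbiased and pairwise independent. Writing codewords as $\pm1$ vectors, we get
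\begin{equation}\label{eq:pair}
\EE_{w\in C}\ip w{w_0}^2=M\qquad\text{for every }w_0\in\{\pm1\}^M .
\end{equation}
Fix $k$ coordinates on which the codewords take all $2^k$ patterns, and identify them with $[k]$.

\textbf{Encoding the bits.} For each $l$, choose codewords $w_l,w_l'$ that differ at a coordinate $i\in[k]$ exactly when $\sigma_{il}=1$. Among all such choices, take one that minimizes
\[
\sum_{j<l}\big(\ip{w_l}{w_j}^2+\ip{w_l'}{w_j'}^2\big).
\]
Multiplying $w_l$ and $w_l'$ coordinatewise by the same random codeword gives another valid choice, in which each of the two is uniform in $C$. By minimality and \eqref{eq:pair}, for every $l$,
\begin{equation}\label{eq:incoherent}
\sum_{j\ne l}\big(\ip{w_l}{w_j}^2+\ip{w_l'}{w_j'}^2\big)\le2LM .
\end{equation}

\textbf{The rules.} Put $y=\sum_lg_lw_l$ and $y'=\sum_lg_lw_l'$. Let $\hat C$ be the cone in $\RR^{1+q}$ generated by $\{(1,w):w\in C_0\}$. Define $D$ by requiring that $(\tau,y|_X)\in\hat C$ and $(\tau,y'|_X)\in\hat C$ for every axis-parallel line $X$. Define
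\[
f=\max\Big\{0,\ \max_{i\in[k]}\big(2u_i-2\tau+|y_i-y_i'|\big)\Big\}.
\]
There are $\nu q^{\nu-1}$ lines, the number of inequalities describing $\hat C$ depends only on $q$, and $f$ has $2k+1$ pieces. This gives the count of rules. At $p_{il}$ we have $y=w_l$ and $y'=w_l'$, so $p_{il}\in D$. There the $i$th term of $f$ equals $2\sigma_{il}$, and the others are at most zero.

\textbf{The slope.} Suppose that $\sigma_{il}=1$. For a point of $D$ and a coordinate $j\in[q]^\nu$, let $\Delta_j=\tau-w_{l,j}y_j$. For every line $X$ and every $j\in X$,
\[
\Delta_j\le\frac{10}q\sum_{j'\in X}\Delta_{j'} .
\]
This inequality is linear in $(\tau,y|_X)$, so it suffices to check it on a generator $(1,w)$ of $\hat C$. If $w=w_l|_X$, both sides vanish. Otherwise the left side is at most $2$, and the right side is at least $2$ by the distance of $C_0$.

Applying the inequality along each axis in turn bounds $\Delta_i$ by $10^\nu$ times the average of all the $\Delta_j$. That is,
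\[
w_{l,i}y_i\ge\tau-10^\nu\big(\tau-\ip{w_l}y/M\big),
\]
and the same holds for $w_l'$ and $y'$. Since $w'_{l,i}=-w_{l,i}$, we have $|y_i-y_i'|\ge w_{l,i}y_i+w'_{l,i}y_i'$. So on $D$,
\[
f\ge\ell:=2u_i-10^\nu\Big(2\tau-\frac{\ip{w_l}y+\ip{w_l'}{y'}}M\Big),
\]
and $\ell(p_{il})=2$. The coefficients of $u_i$, $\tau$ and $g_l$ in $\ell$ are $2$, $-2\cdot10^\nu$ and $2\cdot10^\nu$. By \eqref{eq:incoherent}, the squares of the other coefficients sum to at most $100^\nu\cdot4L/M$. Hence $\|\nabla\ell\|^2\le16\cdot100^\nu(1+L/M)$.
\end{proof}

\subsection{From tables to moderators}

We now write posts as $(y,t)\in\RR^{d-1}\times\RR$ and take the trend $e=(0,1)$. Fix a constant $\xi\in(0,0.1]$ and a constant degree bound $\Delta$; their values are set in Appendix~\ref{app:hard}. We take $R_0$ to be a sufficiently large constant multiple of $1/\xi$.

Say that $K$ \emph{pins} a point $x$ if $x\in K$ and $K$ has an outer normal $(g,1)$ at $x$ with $\|g\|\le\xi$. In that case
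\begin{equation}\label{eq:pin}
\dist(x+te,K)\ge t/\sqrt{1+\xi^2}\qquad\text{for }t\ge0 .
\end{equation}
By \eqref{eq:gain}, a user with a pinned original post and displacement $e$ has gain at least $1-\xi^2$.

\begin{lemma}\label{lem:embed}
For every $\kappa>0$ there is $c_\kappa>0$ such that the following holds for all $m\ge1$ and $R\ge R_0$. Let $G$ be a graph of maximum degree at most $\Delta$ on $N\le c_\kappa m^{2-\kappa}R^2$ vertices. In time $\mathrm{poly}(m,R)$ one can compute integer vectors $p_a$ of norm at most $R-2$, one per vertex, such that for every independent set $I$ some $K\in\cP_m$ pins
\begin{enumerate}
\item $(p_a,0)$ for each $a\in I$, and $(p_a,-2)$ for each $a\notin I$;
\item one of $(\frac{p_a+p_b}2,-1)$ and $(\frac{p_a+p_b}2,-2)$ for each edge $ab$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $m$ is bounded by a constant depending on $\kappa$. Let $\Gamma=\lceil2\sqrt N/\xi\rceil$ and $p_a=\Gamma\one_a$. For small $c_\kappa$ we have $\Gamma\le R-2$. The single rule $t+\frac2\Gamma\sum_{a\notin I}y_a\le0$ pins the required points. From now on we may assume that $m$ is large.

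\textbf{Using a table.} Suppose that there is a $k\times L$ table with $m'=\lfloor m/(\Delta+1)\rfloor$ rules and slope $\lambda$, where $kL\ge N$. Let $\Gamma=\lceil\lambda/\xi\rceil$. Color $G$ properly with $\Delta+1$ colors, and split $y$ into one block $y^{(\chi)}\in\RR^{1+k+L}$ per color $\chi$. Give each vertex $a$ its own address $(i,l)$. Let $p_a$ equal $\Gamma p_{il}$ in the block of its color and zero elsewhere. Its norm is $\sqrt3\,\Gamma$.

Given $I$, store the bit $\sigma_a=\II[a\notin I]$ at the address of $a$, take the resulting $D$ and $f$, and set
\[
K=\big\{(y,t):\ y^{(\chi)}\in D\ \text{ and }\ t+f(y^{(\chi)})/\Gamma\le0\ \text{ for every }\chi\big\}\in\cP_m .
\]
Since $f$ is positively homogeneous, $K$ contains $(p_a,-2\sigma_a)$. It also contains $(\frac{p_a+p_b}2,-1)$ for each edge, because the endpoints occupy different blocks.

For a vertex $a$ of color $\chi$, let $\ell$ be the linear function belonging to its address. The inequality $t+\ell(y^{(\chi)})/\Gamma\le0$ holds on $K$, and $\|\nabla\ell\|/\Gamma\le\xi$. It is tight at $(p_a,-2\sigma_a)$. If $a\notin I$, it is also tight at $(\frac{p_a+p_b}2,-1)$ for every neighbor $b$. Every edge has an endpoint outside $I$, so all required points are pinned.

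\textbf{Choosing the table.} Fix $q\ge400^{2/\kappa}$ as in Lemma~\ref{lem:table}. Let $\nu$ be the largest integer with $C_q\nu q^\nu\le m'$. Then
\[
M=q^\nu=\Omega_\kappa(m/\log m),\qquad 400^\nu\le m^{\kappa/2}.
\]
Let $R_1=30\cdot10^\nu/\xi$. If $R\ge R_1$, use the second table with $L=M\lfloor(R/R_1)^2\rfloor$. Its slope is at most $\xi R/5$, so $\sqrt3\,\Gamma\le R-2$. Its size is
\[
kL\ge\frac{M^2R^2}{2\cdot4^\nu R_1^2}=\Omega\Big(\frac{M^2R^2}{400^\nu}\Big)=\Omega_\kappa(m^{2-\kappa}R^2).
\]
If $R<R_1$, use the first table with $k=\lfloor(m'-1)/2\rfloor$. Then $\sqrt3\,\Gamma\le R_0-2$. Since $R^2=O(m^{\kappa/2})$, its size is again $k^2=\Omega(m^{2-\kappa}R^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}

\begin{proof}
\textbf{Upper bound.} Fix $K^*\in\cP_m$ with $\viol(K^*)\le\theta$ and $\DM(K^*)\ge\OPT(\cP_m,\theta)-\eps/4$. Draw $n$ users and form the list of Theorem~\ref{thm:list} with accuracy $\eps/4$. Among the members with empirical violation rate at most $\theta+\eps/4$, output one with the largest empirical mitigation.

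Condition on the seed. By Lemmas~\ref{lem:shapes} and~\ref{lem:frames}, each member has a name consisting of the positions of at most $s=O(\Lambda)$ data points and an index. There are $e^{O(\Lambda)}$ names. For a fixed name, the moderator is independent of all but at most $s$ users. Choose $n\ge C\Lambda/\eps^2$ for a large constant $C$. As $\Lambda$ is logarithmic in $n$, some $n=\tilde O(m^2R^2/\eps^4)$ qualifies.

Omitting $s$ users changes an empirical average by at most $s/n\le\eps/8$. Apply Hoeffding's inequality to the other users and take a union bound over names. With probability at least $0.99$, the empirical values of $\DM$ and $\viol$ are within $\eps/4$ of the true ones, for all members and for $K^*$.

With probability at least $0.98$, this holds and some member $(\eps/4)$-dominates $K^*$. That member passes the test, and its empirical mitigation is at least $\DM(K^*)-\eps/2$. So the output has $\DM\ge\DM(K^*)-3\eps/4$ and $\viol\le\theta+\eps/2$.

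\textbf{Lower bound.} Apply Lemma~\ref{lem:embed} to the graph with $N=\lfloor c_\kappa m^{2-\kappa}R^2\rfloor$ vertices and no edges. Choose $I\subseteq[N]$ uniformly. A user has a uniform index $a$, displacement $e$, and original post $(p_a,0)$ if $a\in I$ or $(p_a,-2)$ otherwise. Then $\OPT(\cP_m,1)\ge1-\xi^2\ge0.99$.

No convex moderator has positive gain on both possible users with index $a$. Indeed, if it accepts both original posts, then it accepts the lower user's target $(p_a,-1)$. So the expected gain at an index absent from the sample is at most $1/2$. With at most $N/10$ samples, the expected mitigation is at most $0.55$. For $\eps_0\le0.1$, a successful learner would achieve at least $\frac23\cdot0.89>0.55$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:capacity}}

\begin{proof}
For the lower bound, use the points $(p_a,0)$ for the graph with no edges. The moderator for $I$ contains those with $a\in I$. By \eqref{eq:pin}, it has distance at least $2/\sqrt{1+\xi^2}>1$ from the others.

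For the upper bound, take $n$ points with the stated property and treat them as users with $v=0$. Form the list of Theorem~\ref{thm:list} with $\eps=1$, so that $8\delta<1$. By Lemma~\ref{lem:tol}, for each nonempty subset, with probability at least $0.99$ some member contains that subset and none of the other points. Taking expectations gives $0.99(2^n-1)\le e^{O(\Lambda)}$. Hence $n=O(mR^2(m+\log n)\log(2mR))$, and so $n=\tilde O(m^2R^2)$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:comp}}\label{app:comp}

\subsection{Proof of Theorem \ref{thm:scheme}}

\begin{proof}
Fix a feasible $K^*\in\cF$ within $\eps/2$ of the optimum. A moderator that $(\eps/2)$-dominates $K^*$ is feasible and within $\eps$ of the optimum. So it suffices to form a list containing $\RR^d$ and such a moderator, and to output its best feasible member. For $\cP_m$, use Theorem~\ref{thm:list}.

For $\cK$, let $\delta=\eps/88$ and $\eta=\delta^2/(5R)$. Take an $\eta$-net of $4RB$ with $(2R/\eps)^{O(d)}$ points. List the convex hulls of its nonempty subsets, each with tolerance $4\delta$. We may assume that $K^*$ contains a data point. The hull of the net points within $\eta$ of $K^*$ is then $\eta$-close to $K^*$. Apply Lemmas~\ref{lem:stable} and~\ref{lem:tol} with $U=U'=I$. Projections onto the hulls can be computed within the time bound by trying all simplices.
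\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Let $\alpha(G)$ be the independence number of $G=([N],E)$. The following standard fact combines sparsification \cite{IPZ}, the PCP theorem with quasilinear size \cite{Din}, the reduction to bounded occurrence \cite{PY}, and the usual graph with one triangle per clause.

\begin{fact}\label{fact:gap}
There are constants $\Delta$ and $\beta\in(0,1/3)$ with the following property. For graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $\alpha(G)\ge N/3$ (the yes case) from $\alpha(G)\le(1/3-\beta)N$ (the no case). Under ETH, this cannot be done in randomized time $\exp(N^{1-\kappa})$ for any $\kappa>0$.
\end{fact}

For $J\subseteq[N]$, let $E(J)$ be the set of edges inside $J$. Deleting one endpoint of each such edge shows that
\begin{equation}\label{eq:alpha}
|J|-|E(J)|\le\alpha(G).
\end{equation}
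We fix rational $\xi,\eps_0\in(0,0.1]$ with $\xi^2,\eps_0\le\beta/(3(\Delta+1))$.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Suppose that we have points $p_a$ of norm at most $R-2$. Create a user with original post $(p_a,0)$ for each vertex. Create two users with original posts $(\frac{p_a+p_b}2,-1)$ and $(\frac{p_a+p_b}2,-2)$ for each edge. All users have displacement $e$. There are $n=N+2|E|\le(\Delta+1)N$ of them.

\textbf{A bound for every convex moderator.} Let $K$ be convex, and let $J=\{a:(p_a,0)\in K\}$. The vertex users gain at most $|J|$ in total. At most one of the two users of an edge has positive gain, because the original post of one is the target of the other. If the edge lies inside $J$, then $(\frac{p_a+p_b}2,0)\in K$. In that case, whenever $K$ accepts one of the two original posts, it accepts the corresponding target by convexity, so neither user gains. Therefore
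\begin{equation}\label{eq:sound}
n\DM(K)\le|E|+|J|-|E(J)| .
\end{equation}

\textbf{Deciding the graph problem.} Suppose that, for a maximum independent set $I$, some moderator in the benchmark class pins the original post of every vertex user in $I$ and of one user of each edge. In the yes case, the output $K$ of a successful algorithm then satisfies
\[
n\DM(K)\ge N/3+|E|-(\xi^2+\eps_0)n>|E|+(1/3-\beta)N .
\]
By \eqref{eq:sound}, $|J|-|E(J)|>(1/3-\beta)N$. By \eqref{eq:alpha}, this cannot happen in the no case. So $N$ membership queries to $K$ decide the problem of Fact~\ref{fact:gap}. It remains to choose the points.

\textbf{Part 1.} We may assume $\kappa<1$. Let $s$ be the least integer with $c_{\kappa/2}s^{2-\kappa/2}\ge N$, and define $m$ and $R$ as in the statement. Then $N\le c_{\kappa/2}m^{2-\kappa/2}R^2$, so Lemma~\ref{lem:embed} supplies the points and the moderator, with $d=\mathrm{poly}(N)$. Since $(mR)^{2-\kappa}=O(s^{2-\kappa})=N^{1-\Omega(\kappa)}$, the assumed running time contradicts Fact~\ref{fact:gap}.

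\textbf{Part 2.} Take $d-1=O(\log N)$ to be a sufficiently large perfect square. Choose random unit vectors $w_a\in\{\pm1/\sqrt{d-1}\}^{d-1}$. By Hoeffding's inequality, with probability at least $0.99$ all pairwise inner products have absolute value at most $0.1$. For an ordered edge $(a,b)$ with $\rho=\ip{w_a}{w_b}$, let
\[
\ell_{ab}(y)=\frac{\ip{(3-\rho)w_a+(1-3\rho)w_b}{y}}{1-\rho^2}-1 .
\]
Then $\ell_{ab}(w_a)=2$ and $\ell_{ab}(w_b)=0$. The coefficients of $w_a$ and $w_b$ are positive and sum to $4/(1+\rho)<5$. Hence $\|\nabla\ell_{ab}\|<5$, and $\ell_{ab}$ is negative at the vectors of all other vertices.

Let $\Gamma=\lceil5/\xi\rceil\le R_0-2$ and $p_a=\Gamma w_a$. Given $I$, impose the rule $t\le0$ and the rules $t+\ell_{ab}(y/\Gamma)\le0$ for all ordered edges $(a,b)$ with $a\notin I$. The resulting moderator contains $(p_a,0)$ for $a\in I$, and the first rule is tight there. Every $\ell_{ab}$ is at most $1$ at the midpoint of any two distinct vertex vectors, with equality for its own edge. So the moderator also pins $(\frac{p_a+p_b}2,-1)$ for every edge. For small $c_0$ we have $2^{c_0d}\le\sqrt N$, which again contradicts Fact~\ref{fact:gap}.
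\end{proof}

\subsection{Proof of Theorem \ref{thm:eps}}

\begin{proof}
Take $G$ from Fact~\ref{fact:gap}. Let $\eta_0=\beta/(\Delta+3)$, $s=\lceil\sqrt N\rceil$, $\Gamma=\lceil s^\mu\rceil$ and $\gamma=\Gamma/s\le1$. We work in $\RR^N\times\RR$ with $R=2\Gamma$.

Create a user with target $(\Gamma\one_a,0)$ for each vertex, and a user with target $(-\Gamma\one_a-\Gamma\one_b,0)$ for each edge. These users have displacement $2^{-N}e$, so each gains at most $4^{-N}$. Add $N$ \emph{central} users with original post $-e$ and target $0$. Then $n=2N+|E|<(\Delta+3)N$. Set $\theta=5N/(3n)$ and $\eps=\eta_0\gamma/10$.

\textbf{The yes case.} Let $I$ be independent with $|I|\ge N/3$. Put $u_a=-1$ for $a\in I$ and $u_a=2$ otherwise. Consider the rule
\[
t+\ip uy/s\le-\gamma .
\]
It accepts the targets of the vertices in $I$. It accepts the targets of all edges, since $u_a+u_b\ge1$. So it restricts at most $N+2N/3$ users and meets the budget. Its normal $w=(u/s,1)$ has $\|w\|^2\le5$. The original post of a central user is accepted, and her residual is $\gamma w/\|w\|^2$. Her gain is therefore $(2\gamma-\gamma^2)/\|w\|^2\ge\gamma/5$. Hence
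\[
\OPT(\cP_1,\theta)\ge N\gamma/(5n)\ge2\eps .
\]
For large $N$, either guarantee in the theorem gives $\DM(K)>4^{-N}$. Some central user must then have positive gain, so $0\notin K$.

\textbf{The no case.} Suppose that $K$ is convex and $0\notin K$. Let $J$ be the set of vertices whose targets lie in $K$. The targets of an edge and of its two endpoints average to $0$. So the target of each edge in $E(J)$ lies outside $K$. By \eqref{eq:alpha}, the number of restricted users is at least
\[
N+(N-|J|)+|E(J)|\ge2N-\alpha(G)\ge5N/3+\beta N .
\]
Thus $\viol(K)>\theta+\eta_0$, and every admissible output contains $0$.

One membership query therefore decides the problem of Fact~\ref{fact:gap}. Since $R/\eps=\Theta(\sqrt N)$, both parts follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sdp}}

\begin{proof}
Let $\rho=2R+\sqrt n$. Both parts reduce to the following task. Given a set $A$ of data points and a set $T\subseteq[n]$, find a moderator containing $A$ whose value
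\begin{equation}\label{eq:task}
\sum_{i\in T}\big(2\ip{r_i}{v_i}-(1+\lambda)\|r_i\|^2\big)
\end{equation}
is at least that of every moderator containing $A$ with all $\|r_i\|\le\rho$, up to an error $\eps$.

For Part 1, take $A=\emptyset$ and $T=[n]$. Each term of \eqref{eq:task} is at most $1-(\|r_i\|-1)^2$. So any moderator that is at least as good as $\RR^d$ has $\|r_i\|\le1+\sqrt n\le\rho$.

For Part 2, take $\lambda=0$. Try each of the at most $4^n$ sets $A$ that contain the targets of at least $(1-\theta)n$ users, with $T=\{i:x_i\in A\}$, and keep the solution of largest value. Every moderator containing $A$ meets the budget. Its total gain is at least \eqref{eq:task}, with equality if $A$ is the set of all data points it contains. Finally, a moderator with positive mitigation contains a data point, so its residuals have norm at most $2R$.

\textbf{The semidefinite program.} In this proof, write the unused coordinate last and regard the data as vectors in $\RR^{d-1}$. The variables are vectors $a_1,\dots,a_n\in\RR^{d-1}$ and a symmetric $n\times n$ matrix $H$. For a small $\eta\in(0,1)$, maximize $\sum_{i\in T}(2\ip{a_i}{v_i}-(1+\lambda)H_{ii})$ subject to
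\begin{align}
&H\succeq(\ip{a_i}{a_j})_{i,j},\qquad H_{ii}\le\rho^2 &&\text{for all }i,\label{eq:psd}\\
&\ip{a_i}{z_j-z_i}+H_{ii}-H_{ij}\le\eta &&\text{for all }i,j,\label{eq:int1}\\
&\ip{a_i}{p-z_i}+H_{ii}\le\eta &&\text{for all }i\text{ and }p\in A.\label{eq:int2}
\end{align}
By Schur complements, the first constraint is a linear matrix inequality. The feasible set is bounded, and it contains a ball of radius $\eta/\mathrm{poly}(n,R)$ around $a_i=0$, $H=\frac\eta2I$. The ellipsoid method \cite{GLS} therefore finds a feasible point within $\eps/2$ of the optimum in time polynomial in $n$, $d$ and $\log(2R(1+\lambda)/(\eps\eta))$.

The program is a relaxation. Given a moderator $K\supseteq A$ with all $\|r_i\|\le\rho$, let $a_i$ consist of the first $d-1$ coordinates of $r_i$, and let $H_{ij}=\ip{r_i}{r_j}$. With $y_i=P_K(z_i)$, the left sides of \eqref{eq:int1} and \eqref{eq:int2} are $\ip{r_i}{y_j-y_i}$ and $\ip{r_i}{p-y_i}$. Both are at most zero.

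\textbf{Rounding.} Given a feasible point, set
\[
\tilde r_i=\Big(a_i,\sqrt{H_{ii}-\|a_i\|^2}\Big),\qquad y_i=z_i-\tilde r_i,\qquad K=\mathrm{conv}(A\cup\{y_1,\dots,y_n\}).
\]
Then $\|\tilde r_i\|^2=H_{ii}$. The $2\times2$ minors of \eqref{eq:psd} give $\ip{\tilde r_i}{\tilde r_j}\ge H_{ij}$. So \eqref{eq:int1} and \eqref{eq:int2} imply that $\ip{z_i-y_i}{p-y_i}\le\eta$ for all $p\in K$.

Take $p=P_K(z_i)$ and add the inequality $\ip{z_i-p}{y_i-p}\le0$. This gives $\|p-y_i\|^2\le\eta$, so the true residual of user $i$ is within $\sqrt\eta$ of $\tilde r_i$. The value \eqref{eq:task} of $K$ is thus within $O(n(1+\lambda)\rho\sqrt\eta)$ of the value of the feasible point. Choosing $\eta$ to make this at most $\eps/2$ completes the proof.
\end{proof}

\end{document}
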